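# The Viscosity That Training Cannot Remove

Claude

*Autonomous unpublished manuscript*

## Abstract

A log-sum-exp layer at temperature $\varepsilon$ encodes a viscous Hamilton–Jacobi solution, and training chooses its initial data. This paper determines how close the best choice comes, in the uniform norm, to a given inviscid solution when $\varepsilon$ is fixed and the width is unlimited. Equivalently, it determines how far convex functions lie from log-Laplace transforms. In one dimension the worst case is exactly $\frac12\varepsilon\log2$, approached by ReLU: every positive log-convex function on the line is within a factor $2$ of a Laplace transform. In dimension $d\ge2$ the worst case is asymptotic to $\frac{d-1}{4}\varepsilon\log\frac1\varepsilon$, and to $\frac{d-1}{8}\varepsilon\log\frac1\varepsilon$ for smooth initial data. For generic smooth data there is a critical dimension. The error is $O(\varepsilon)$ on an open dense set of data when $d\le3$, while for every $d\ge4$ the logarithm survives on a nonempty open set. The sharp generic constants in dimensions $4,5,6$ are $\frac1{24},\frac1{24},\frac1{16}$.

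## 1 Introduction

<p align="center"><i>How much of its own viscosity can a network train away?</i></p>

Miñoza, Legara and Monterola [1] read the layer

$$f_\varepsilon^N(x)=\varepsilon\log\sum_{j=1}^N\exp\big((W_j\cdot x+b_j)/\varepsilon\big)\tag{1}$$

as a Hopf–Cole solution with viscosity $\varepsilon$, and training as a search over its initial data. This reading changes the vanishing viscosity problem. Classically, the viscous and inviscid equations start from the same datum, and their solutions can differ by order $\varepsilon\log(1/\varepsilon)$ [2, 3]. A trained layer may start from a different datum, chosen to cancel the smoothing that the viscosity will cause. The error left after the best such choice is called here the *viscosity floor*.

**Contributions.** The paper establishes four results about the floor.

(i) In one dimension it is at most $\frac12\varepsilon\log 2$ for every convex target, and the constant is optimal (Theorem 3.1).

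(ii) For Lipschitz convex targets in dimension $d\ge2$, its worst case has leading term $\frac{d-1}{4}\varepsilon\log\frac1{d\varepsilon}$, with error bounds uniform in $d$ (Theorem 4.1).

(iii) Smooth initial data halve the worst-case constant (Theorem 5.1).

(iv) At singularities of corank one, a logarithmic floor is produced by the bending of the set of near-minimizers (Theorem 5.2). As a result, the logarithm is generically removable exactly when $d\le3$ (Theorem 5.3).

The lower bounds hold at every width. The upper bounds in (ii)–(iv) come from one greedy rule for selecting neurons. Earlier work is compared in Appendix A.

**Notation.** $B$ is the closed Euclidean unit ball, and $\Omega\subset\mathbb R^d$ is a compact convex set with $0$ in its interior. The letters $c,C$ denote positive constants, independent of $\varepsilon$, that may change from line to line. In Section 5 they may depend on the datum and on $\Omega$, and $\varepsilon$ is sufficiently small.

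## 2 Background

**Inviscid Solutions.** Fix the time $t=1/2$; a dilation reduces any other time to this one. For Lipschitz $g$, the Hopf–Lax solution of $\partial_tu+|\nabla u|^2=0$ with datum $g$ is $|x|^2/2-f_g(x)$, where

$$f_g(x)=\max_y\,\{x\cdot y-G(y)\},\qquad G(y)=g(y)+\tfrac12|y|^2 .$$

The function $f_g$ is convex. For example, $g=-\frac12\min(|y|^2,1)$ gives $f_g(x)=|x|$ on $B$.

**Viscous Solutions.** At the same time, every Hopf–Cole solution of $\partial_tu+|\nabla u|^2=\varepsilon\Delta u$ equals $|x|^2/2-f_\varepsilon^\nu(x)$, where

$$f_\varepsilon^\nu(x)=\varepsilon\log\int e^{x\cdot y/\varepsilon}\,d\nu(y)$$

and the positive measure $\nu$ carries the initial data. Finitely supported measures give the layers (1); see [1, 4]. The class of functions $f^\nu_\varepsilon$ is closed under translation of $x$ and under addition of affine functions.

**The Floor.** For convex $f:\mathbb R^d\to\mathbb R$, define

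$$E_\varepsilon(f)=\inf_{\nu\ge0}\ \sup_{x\in\Omega}\,|f_\varepsilon^\nu(x)-f(x)| .$$

Every upper bound below remains true when the infimum is restricted to finite layers.

## 3 One Dimension: ReLU Is the Hardest Target

Softplus exceeds ReLU by at most $\varepsilon\log2$. The same bound can be met for every convex function, however many kinks it has and however they accumulate.

**Theorem 3.1 (The factor two).** *For every convex $f:\mathbb R\to\mathbb R$ and every $\varepsilon>0$ there is a positive measure $\nu$ with*

$$f\le f_\varepsilon^\nu\le f+\varepsilon\log2\quad\text{on }\mathbb R .$$

*Hence $E_\varepsilon(f)\le\frac12\varepsilon\log2$. The constant is optimal: $E_\varepsilon(\mathrm{ReLU})/\varepsilon\to\frac12\log2$ as $\varepsilon\to0$.*

*Proof.* See Appendix B. $\square$

The number $2$ enters through medians. If a best approximant did worse, the medians of its Gibbs measures would force an exponential sum to have more zeros than Descartes' rule allows.

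## 4 Higher Dimensions: A Logarithmic Floor

**Theorem 4.1 (Sharp floor for Lipschitz targets).** *Let $d\ge2$ and $\Omega=B$, let $\mathcal F$ be the class of convex $1$-Lipschitz functions, and put $\lambda=\log\frac1{d\varepsilon}$. There are absolute constants $C,\lambda_0$ such that, for $\lambda\ge\lambda_0$,*

$$\frac{d-1}4\,\varepsilon\,(\lambda-2\log\lambda-C)\ \le\ E_\varepsilon(|\cdot|)\ \le\ \sup_{f\in\mathcal F}E_\varepsilon(f)\ \le\ \frac{d-1}4\,\varepsilon\,(\lambda+C).$$

*The upper bound is achieved with at most $(3/\sqrt{d\varepsilon})^d$ neurons.*

*Proof.* See Appendix B. $\square$

**The Obstruction.** Well-separated rays of a cone need nearly disjoint groups of neurons, and all these groups are active at the vertex. The next lemma makes this quantitative.

**Lemma 4.2 (Cone obstruction).** *Let $\varphi$ be positively homogeneous of degree one on a convex cone containing $v_1,\dots,v_n$, with*

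$$\varphi(v_i)+\varphi(v_j)-\varphi(v_i+v_j)\ge\Delta\qquad(i\ne j).$$

*Put $T=\operatorname{conv}(0,v_1,\dots,v_n)$. Suppose that $x_0+T\subset\Omega$ and that $|f(x_0+v)-\ell(v)-\varphi(v)|\le\beta$ on $T$ for some affine $\ell$. Then, for $0<\theta<1$,*

$$e^{-2(E_\varepsilon(f)+\beta)/\varepsilon}\le n^{\theta-1}+n\,e^{-\theta\Delta/(2\varepsilon)}.\tag{2}$$

*In particular, if $\theta\Delta\ge4\varepsilon\log n$, then*

$$E_\varepsilon(f)\ge\tfrac\varepsilon2\big((1-\theta)\log n-\log2\big)-\beta.\tag{3}$$

*Proof.* See Appendix B. $\square$

**The Construction.** Let $\Gamma$ be a set of pairs $(x,y)$ with $x\in\Omega$ and $y\in\partial f(x)$, containing at least one pair for each $x\in\Omega$. Let $L>0$ bound $|y|$ on $\Gamma$. An *$\eta$-net* is a maximal family of pairs $(x_i,y_i)\in\Gamma$ satisfying

$$(x_i-x_j)\cdot(y_i-y_j)\ge\eta\qquad(i\ne j).\tag{4}$$

Its neurons are the tangent planes $\ell_i(x)=f(x_i)+y_i\cdot(x-x_i)$. Write

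$$D_i=f-\ell_i\ge0,\qquad S(x)=\sum_ie^{-D_i(x)/\varepsilon}.$$

**Lemma 4.3 (Nets have small overlap).** *For $0<\eta\le1$, an $\eta$-net has $O(\eta^{-d/2})$ elements. After a common shift of its biases, its layer has error at most*

$$\tfrac12\Big(\eta+\varepsilon\log\sup_\Omega S\Big).\tag{5}$$

*If $d\ge2$, then for all $x\in\Omega$, $R>0$ and $m\ge0$,*

$$\#\Big\{i:\ |x_i-x|\le R,\ \ \tfrac{m\eta}4\le D_i(x)<\tfrac{(m+1)\eta}4\Big\}\le1+4\cdot10^d\Big(\frac{2RL}\eta\Big)^{(d-1)/2}.\tag{6}$$

*Proof.* See Appendix B. $\square$

## 5 Smooth Initial Data and the Critical Dimension

**Theorem 5.1 (Smoothness halves the floor).** *Let $d\ge2$. If $g$ is Lipschitz and semiconcave, then*

$$E_\varepsilon(f_g)\le\tfrac{d-1}8\,\varepsilon\log\tfrac1\varepsilon+C\varepsilon .$$

*There is such a datum of class $C^\infty$ with $E_\varepsilon(f_g)\ge\frac{d-1}8\varepsilon\log\frac1\varepsilon-C\varepsilon\log\log\frac1\varepsilon$.*

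*Proof.* See Appendix B. $\square$

The extremal datum focuses a whole sphere of characteristics at one point, which a small perturbation destroys. The next two theorems concern singularities that survive perturbation.

**Valleys.** Let $g$ be Lipschitz and $C^\infty$, and put

$$\Phi_x(y)=G(y)-x\cdot y+f_g(x)\ge0 .$$

A *contact pair* is a pair $(x_0,y_0)$ with $x_0\in\Omega$ and $\Phi_{x_0}(y_0)=0$. Thus $y_0$ is a Hopf–Lax minimizer for $x_0$.

Suppose that $\nabla^2_{zz}G(y_0)\succ0$ in some orthonormal coordinates $y=y_0+(s,z)$, with $s\in\mathbb R$ and $z\in\mathbb R^{d-1}$. For $(x,s)$ near $(x_0,0)$, the function $z\mapsto\Phi_x(s,z)$ then has a unique minimizer $\zeta_x(s)$ near $0$, smooth in $(x,s)$. The graph of $\zeta_x$ is the *valley*, and $h_x(s)=\Phi_x(s,\zeta_x(s))$ is its *height*.

The pair has *index $j$* if, in some such coordinates, $h_{x_0}$ vanishes to order exactly $2j$ at $0$. This is Arnold's singularity $A_{2j-1}$. The pair is *bent* if, in the same coordinates, $\zeta_{x_0}''(0)\ne0$.

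**Theorem 5.2 (The floor of a valley).**

*(i) If every contact pair has index at most $k$, where $k\ge2$, then*

$$E_\varepsilon(f_g)\le\tfrac{k-2}{8k}\,\varepsilon\log\tfrac1\varepsilon+C\varepsilon .$$

*(ii) If an interior point of $\Omega$ belongs to exactly one contact pair, and that pair is bent of index $k\ge3$, then*

$$E_\varepsilon(f_g)\ge\tfrac{k-2}{8k}\,\varepsilon\log\tfrac1\varepsilon-C\varepsilon\log\log\tfrac1\varepsilon .$$

*Proof.* See Appendix B. $\square$

The constant has a geometric meaning. The near-minimizers $\{\Phi_{x_0}\le\varepsilon\}$ form a tube of length $\varepsilon^{1/(2k)}$ and width $\varepsilon^{1/2}$. One neuron serves a stretch of tube that is straight to within its width, and in a bent tube such a stretch has length $\varepsilon^{1/4}$. The floor is, to leading order, $\varepsilon/2$ times the logarithm of the number of stretches.

**Generic Data.** Consider periodic data $g\in C^\infty(\mathbb R^d/\mathbb Z^d)$, and put

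$$k_d=\max\{2,\lfloor d/2\rfloor+1\},\qquad \gamma_d=\frac{k_d-2}{8k_d}.$$

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\gamma_d$ | $0$ | $0$ | $0$ | $1/24$ | $1/24$ | $1/16$ |

**Theorem 5.3 (The critical dimension is four).**

*(i) If $d\le6$, an open dense set of data satisfies $E_\varepsilon(f_g)\le\gamma_d\,\varepsilon\log\frac1\varepsilon+C\varepsilon$.*

*(ii) If $d\ge4$, a nonempty open set of data satisfies $E_\varepsilon(f_g)\ge\gamma_d\,\varepsilon\log\frac1\varepsilon-C\varepsilon\log\log\frac1\varepsilon$.*

*In particular, the data with $E_\varepsilon(f_g)=O(\varepsilon)$ are dense if and only if $d\le3$.*

*Proof.* See Appendix B. $\square$

**Remark 5.4 (What training gains).** Suppose the datum is left unchanged. At a unique minimizer of index $j$, Laplace's method gives a viscous error of $(\frac12-\frac1{2j})\varepsilon\log\frac1\varepsilon+O(\varepsilon)$. Index $2$ occurs stably as soon as $d\ge2$. In dimensions two and three, training therefore removes a logarithm that is present for an open set of data. At a bent pair of index $3$ it lowers the constant from $\frac13$ to $\frac1{24}$.

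## 6 Consequences of the Floor

**Temperature and Dimension.**

**Corollary 6.1 (All temperatures).** *For $\Omega=B$, all $d\ge2$ and all $\varepsilon>0$,*

$$\sup_{f\in\mathcal F}E_\varepsilon(f)\asymp d\varepsilon\log\Big(1+\frac1{d\varepsilon}\Big),$$

*with absolute implied constants.*

*Proof.* See Appendix B. $\square$

A small uniform error $\delta$ on $\mathcal F$ therefore requires $\varepsilon\lesssim\delta/(d\log(1/\delta))$, whatever the width.

**Moment Generating Functions.**

**Corollary 6.2 (Log-convex comparison).** *If real random variables satisfy $\mathbb Ee^{aX}\le\mathbb Ee^{aY}$ for all $a\in\mathbb R$, then $\mathbb Ee^{f(X)}\le2\,\mathbb Ee^{f(Y)}$ for every convex $f:\mathbb R\to\mathbb R$.*

*Proof.* Integrate the hypothesis against the measure of Theorem 3.1 with $\varepsilon=1$. $\square$

## 7 Conclusion

Free choice of initial data cancels viscosity up to $O(\varepsilon)$ for every convex target in one dimension, and for generic smooth data in dimensions two and three. Curved cones in the graph of the target obstruct this cancellation. They can be built in dimension two, and from dimension four onward bent valleys produce them stably.

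## Appendix A: Related Work

**Vanishing viscosity.** For a common Lipschitz datum, Chaintron and Daudin [2] prove the sharp order $\varepsilon\log(1/\varepsilon)$. Liu, Tran and Yu [3] give the two-sided bound $\frac d2\varepsilon\log\frac1\varepsilon+O(\varepsilon)$, also with a periodic potential. Their lower bounds concern the unmodified datum and do not constrain a trained layer. The extremal datum in Theorem 5.1 is a smoothed form of the example $-|y|$ in [2]; the new point is that no other viscous datum can remove its logarithm. Esteve and Zuazua [5] study the choice of initial data for the inviscid equation.

**Log-sum-exp layers.** The Hopf–Cole identity for these layers is due to Darbon, Langlois and Meng [4]. The generalization argument of [1] absorbs the logarithm by a common bias shift at points with a unique nondegenerate minimizer. The present results concern the uniform error, which includes the other points.

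Calafiore, Gaubert and Possieri [6] prove universality for convex targets by letting the temperature vanish. Combining the elementary error $\varepsilon\log N$ with polyhedral approximation [7, 8] gives $E_\varepsilon\le\frac d4\varepsilon\log\frac1\varepsilon+O(\varepsilon)$. Theorem 4.1 replaces $d$ by $d-1$ and supplies the matching lower bound. The lower bounds of Samakhoana and Grimmer [9] concern a different problem, smoothing the coordinate maximum under a gradient-Lipschitz constraint.

**Positive power series.** Bounded-factor approximation of log-convex functions in one variable goes back to Erdős and Kővári [10]; see Abakumov and Doubtsov [11] for the tropical formulation. Those works use integer exponents. The order $O(\varepsilon)$ in Theorem 3.1 is thus classical in substance, and the contribution is the exact constant for real exponents.

**Methods.** Duality followed by zero counting is the standard method for Chebyshev systems. The packing step in Lemma 4.3 adapts the device of [7, 8], and the use of $x+y$ on a monotone graph is Minty's. The generic singularities of minimum functions are classical [12]. The required codimension counts are repeated below for completeness.

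## Appendix B: Proofs

### Proof of Lemma 4.2 (Cone Obstruction)

Take any approximant with finite error $E$, and put $K=e^{2(E+\beta)/\varepsilon}$. After a translation and the addition of an affine function, it yields a measure $\nu$ with

$$\varphi\le f^\nu_\varepsilon\le\varphi+\varepsilon\log K\quad\text{on }T.$$

Define $\phi_i(y)=\exp\big(\theta(v_i\cdot y-\varphi(v_i))/\varepsilon\big)$. Evaluating at $0$, $\theta v_i$, $v_i$ and $\theta(v_i+v_j)/2$ gives, respectively,

$$\nu(\mathbb R^d)\le K,\qquad\int\phi_i\,d\nu\ge1,\qquad\int\phi_i^{1/\theta}d\nu\le K,\qquad\int\sqrt{\phi_i\phi_j}\,d\nu\le Ke^{-\theta\Delta/(2\varepsilon)}.$$

Hölder's inequality gives $\int\max_i\phi_i\,d\nu\le K^{1-\theta}(nK)^\theta=Kn^\theta$. Pairing each $\phi_i$ with the largest one shows that

$$\sum_i\phi_i\le\max_i\phi_i+\sum_{i<j}\sqrt{\phi_i\phi_j}.$$

Integration yields $n\le Kn^\theta+n^2Ke^{-\theta\Delta/(2\varepsilon)}$. Letting $E\downarrow E_\varepsilon(f)$ proves (2). If $\theta\Delta\ge4\varepsilon\log n$, the right side of (2) is at most $2n^{\theta-1}$, which proves (3). $\square$

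### Proof of Theorem 3.1 (The Factor Two)

By rescaling, take $\varepsilon=1$. Write $Z(x)=\int e^{ax}d\nu(a)$, and let $f'$ be the right derivative of $f$. The inequality $e^f\le Z\le2e^f$ is proved first on a finite set $X$. Choose $L>0$ with $|f'|\le L$ on $X$.

*(i) Duality.* As $\nu$ ranges over finite nonnegative measures on $[-L,L]$, the vectors $(e^{-f(x)}Z(x))_{x\in X}$ form a convex cone $\mathcal C$. It is closed, being the cone over a compact convex set that excludes $0$. By Carathéodory's theorem, each of its points comes from a finitely supported measure.

Let $K$ be the least number for which $\mathcal C$ meets $[1,K]^X$. Let $z$ be a common point, with finitely supported measure $\nu$. Suppose that $K>2$.

By minimality, $\mathcal C$ misses the open cube. Hence some vector $\alpha\ne0$ has nonnegative inner product with all of $\mathcal C$ and nonpositive inner product with all of the cube. Then $\alpha\cdot z=0$, and $z$ maximizes this functional on the cube.

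Call $x$ *high* if $\alpha_x>0$ and *low* if $\alpha_x<0$. Both kinds occur, since $z$ has positive entries. At high points $Z=Ke^f$, and at low points $Z=e^f$. Moreover,

$$P(a)=\sum_{x\in X}\alpha_xe^{ax-f(x)}$$

is nonnegative on $[-L,L]$ and vanishes at every atom of $\nu$.

*(ii) Medians interlace.* For a high point $x$, let $m(x)$ be an atom that is a median of the Gibbs measure $e^{ax}d\nu(a)/Z(x)$. If $\bar x$ is low, at least half of this measure satisfies $a(\bar x-x)\ge m(x)(\bar x-x)$. Therefore

$$e^{f(\bar x)}=Z(\bar x)\ge\tfrac12Z(x)e^{m(x)(\bar x-x)}>e^{f(x)+m(x)(\bar x-x)}.$$

By convexity, $m(x)(\bar x-x)<f(\bar x)-f(x)\le f'(\bar x)(\bar x-x)$. Thus

$$m(x)<f'(\bar x)\ \text{ if }x<\bar x,\qquad m(x)>f'(\bar x)\ \text{ if }x>\bar x.\tag{7}$$

*(iii) Too many zeros.* List the high and low points in increasing order, and suppose the high points form $b$ maximal runs. Choosing one point from each run gives, by (7), distinct zeros $m_1<\dots<m_b$ of $P$.

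Each of these accounts for two zeros, counted with multiplicity. If $|m_i|<L$, then $m_i$ is a multiple zero. If $m_b=L$, then (7) shows that the list ends with a high point, so $P>0$ near $+\infty$. In that case either $L$ is a multiple zero, or $P$ is negative just to the right of $L$ and has another zero in $(L,\infty)$. The case $m_1=-L$ is symmetric. So $P$ has at least $2b$ real zeros.

The coefficients of $P$ change sign at most $2b$ times, with equality only if the list begins and ends with low points. In the equality case, (7) gives $m_b<L$, and $P<0$ near $+\infty$. Since $P(L)\ge0$, there is then a further zero in $[L,\infty)$.

In every case $P$ has more real zeros than sign changes. Descartes' rule for exponential sums [13] says that the number of real zeros, with multiplicity, is at most the number of sign changes of the coefficients ordered by exponent. This contradiction proves $K\le2$.

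*(iv) The whole line.* Apply the result to $X_n=2^{-n}\mathbb Z\cap[-n,n]$, obtaining finitely supported measures $\nu_n$. Their transforms are eventually bounded at each integer. Hence the measures are bounded and tight, and each function $a\mapsto e^{ax}$ is uniformly integrable. A weak subsequential limit satisfies $e^f\le Z\le2e^f$ at all dyadic rationals, and so everywhere. The convex functions $\log Z_{\nu_n}$ converge locally uniformly along this subsequence, so finite layers approach the same bound on $\Omega$.

*(v) Sharpness.* Apply (2) to $f=\varphi=\mathrm{ReLU}$ with $v_{1,2}=\pm r\in\Omega$, $\Delta=r$, $\beta=0$ and $\theta=\sqrt\varepsilon$. The right side tends to $1/2$. $\square$

### Proof of Lemma 4.3 (Overlap)

By (4) and the inequality $|a+b|^2\ge4a\cdot b$, the points $x_i+y_i$ are $2\sqrt\eta$-separated. They lie in a bounded set, which gives the size bound.

For $(x,y)\in\Gamma$, maximality gives an index $i$ with $(x-x_i)\cdot(y-y_i)<\eta$. Convexity bounds $D_i(x)$ by this product. The layer minus $f$ equals $\varepsilon\log S$, so its values on $\Omega$ lie in $[-\eta,\varepsilon\log\sup_\Omega S]$. Centering this interval gives (5).

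Now consider the indices counted in (6), and put $A_{ij}=(y_i-y_j)\cdot(x_i-x)$. The inequality $\ell_i(x_i)\ge\ell_j(x_i)$ and condition (4) give

$$A_{ij}\ge D_i(x)-D_j(x)\ge-\eta/4,\qquad A_{ij}+A_{ji}\ge\eta\quad(i\ne j).$$

Restrict further to a shell $r/2<r_i\le r$, where $r_i=|x_i-x|$ and $r\ge\eta/(4L)$. Set

$$w_i=\frac{x_i-x}{r_i},\qquad q_i=\frac{y_i}L,\qquad \sigma=\frac\eta{2rL}\le2.$$

Since $0\le1/r_i-1/r<1/r$, it follows that $A_{ij}/r_i+A_{ji}/r_j\ge\eta/r-\eta/(2r)$. Hence

$$(q_i-q_j)\cdot(w_i-w_j)\ge\sigma\quad(i\ne j),\qquad(q_i-q_j)\cdot w_i\ge-\sigma .$$

By the first inequality, the points $q_i+w_i\in2B$ are $2\sqrt\sigma$-separated. By the second, their distances from $Q=\operatorname{conv}\{q_j\}$ lie in $[1-\sigma,1]$.

If $\sigma\le1/4$, the disjoint open balls of radius $\sqrt\sigma$ about these points lie in

$$\{1-\sigma-\sqrt\sigma<\operatorname{dist}(\cdot,Q)<1+\sqrt\sigma\}.$$

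Each level set of the distance in this region bounds a convex body inside $3B$, so its area is at most $d\,3^{d-1}|B|$. By the coarea formula, the region has volume at most $d\,3^d\sqrt\sigma\,|B|$. The shell therefore contains at most $d\,3^d\sigma^{-(d-1)/2}$ indices.

If $1/4<\sigma\le2$, the points are $1$-separated in $2B$, so there are at most $5^d$. In both cases the count is at most $10^d\sigma^{-(d-1)/2}$.

Sum over the radii $r=2^{-p}R\ge\eta/(4L)$, using $\sum_{p\ge0}2^{-p(d-1)/2}<4$. The remaining indices have $r_i<\eta/(4L)$, and (4) permits at most one of them. $\square$

### Proof of Theorem 4.1 and Corollary 6.1 (Lipschitz Targets)

*Upper bound.* Take a net with $\eta=d\varepsilon\le1$ and $L=1$. Packing the points $x_i+y_i$ in $2B$ gives $N\le(3/\sqrt\eta)^d$. Applying (6) with $R=2$ gives

$$S(x)\le\sum_{m\ge0}e^{-md/4}\Big(1+4\cdot10^d(4/\eta)^{(d-1)/2}\Big)\le C^de^{(d-1)\lambda/2}.$$

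Now use (5) and $d\le2(d-1)$.

*Lower bound.* For $\delta\le1/2$, the unit sphere contains $n=\lceil\delta^{-(d-1)}\rceil\le\delta^{-d}$ points at mutual distance at least $\delta$. Indeed, the $\delta$-balls about a maximal separated set cover the sphere, so their projections cover the unit ball of $\mathbb R^{d-1}$. Two such points satisfy

$$2-|v_i+v_j|=2-\sqrt{4-|v_i-v_j|^2}\ge\delta^2/4.\tag{8}$$

Take $\delta=3\lambda e^{-\lambda/2}$, $\theta=1/\lambda$ and $\Delta=\delta^2/4$. For large $\lambda$ these satisfy $\delta\le1/2$, $\log n\le d\lambda/2$ and $\theta\Delta=\frac94\lambda d\varepsilon\ge4\varepsilon\log n$. Then (3) gives

$$E_\varepsilon(|\cdot|)\ge\frac\varepsilon2\Big[\Big(1-\frac1\lambda\Big)(d-1)\Big(\frac\lambda2-\log3\lambda\Big)-\log2\Big]\ge\frac{d-1}4\varepsilon(\lambda-2\log\lambda-C).$$

*The corollary.* The theorem covers $d\varepsilon\le\tau_0$, for a small absolute $\tau_0$. For a positive integer $m$, pushing $\nu^{\otimes m}$ forward under the averaging map shows that $E_{\varepsilon/m}\le E_\varepsilon$. If $d\varepsilon>\tau_0$, choose $m$ with $d\varepsilon/m\in[\tau_0/2,\tau_0]$. This gives $\sup_{\mathcal F}E_\varepsilon\ge c$, while constant approximants give $\sup_{\mathcal F}E_\varepsilon\le1$. $\square$

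### Proof of Theorem 5.1 (Smooth Data)

*Upper bound.* By semiconcavity, $G=\frac M2|y|^2-V$ with $M>0$ and $V$ convex. Writing $V^*$ for the Legendre transform,

$$f_g(x)=\sup_p\Big\{\frac{|x+p|^2}{2M}-V^*(p)\Big\}.$$

So $f_g$ is strongly convex, and $D_i(x)\ge|x-x_i|^2/(2M)$. Take an $\varepsilon$-net. In the $m$th bin of (6), one may then use $R=\sqrt{M(m+1)\varepsilon/2}$. This gives

$$S(x)\le C\sum_{m\ge0}e^{-m/4}\big((m+1)/\varepsilon\big)^{(d-1)/4}\le C\varepsilon^{-(d-1)/4},$$

and (5) applies.

*Lower bound.* Let $g(y)=\frac12-|y|\chi(y)$, where $\chi$ is smooth, takes values in $[0,1]$, vanishes near $0$, and equals $1$ for $|y|\ge1/2$. Then $G\ge\frac12(|y|-1)^2$, with equality for $|y|\ge1/2$. Hence $f_g(x)=|x|+|x|^2/2$.

Put $\delta=2\sqrt d\,\varepsilon^{1/4}\log(1/\varepsilon)$, and multiply the unit vectors in (8) by $\sqrt\varepsilon$. Lemma 4.2 applies with

$$\varphi=|\cdot|,\qquad\beta=\varepsilon/2,\qquad\Delta=\sqrt\varepsilon\,\delta^2/4,\qquad\theta=1/\log(1/\varepsilon).$$

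Here $\theta\Delta=d\varepsilon\log(1/\varepsilon)\ge4\varepsilon\log n$, and $\log n=\frac{d-1}4\log\frac1\varepsilon-O(\log\log\frac1\varepsilon)$. The claim follows from (3). $\square$

### Proof of Theorem 5.2 (Valleys)

Near a contact pair of index $j$, use the coordinates $y=y_0+(s,\zeta_x(s)+w)$, and write $\Psi(s,w)=\Phi_x(y)$. Then $\nabla_w\Psi(s,0)=0$ for all $s$. By Taylor's theorem there are a neighborhood of $x_0$, a compact interval $I$ about $0$ of length at most $1$, and a ball of values of $w$, on which

$$\begin{gathered}\Psi\ge h_x+c|w|^2,\qquad|\nabla_w\Psi|\le C|w|,\qquad|\partial_s\Psi-h_x'|\le C|w|^2,\\ h_x\ge0,\qquad c\le h_x^{(2j)}\le C,\qquad|\zeta_x''|\le C.\end{gathered}\tag{9}$$

Call the corresponding neighborhood of $(x_0,y_0)$ a *chart*. Put $\kappa=\frac14-\frac1{2k}\ge0$.

**Part (i).** The contact pairs form a compact set, so the interiors of finitely many charts cover them. By continuity and coercivity, there is $c_0>0$ such that $\Phi_x(y)\ge c_0$ whenever $x\in\Omega$ and $(x,y)$ lies in none of these charts.

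Let $\Gamma$ be the set of contact pairs, and take an $\varepsilon$-net. Then $x_i=\nabla G(y_i)$ and $D_i(x)=\Phi_x(y_i)$. Fix $x\in\Omega$. Condition (4) says that any two distinct net points $y,\bar y$ satisfy

$$\big(\nabla\Phi_x(y)-\nabla\Phi_x(\bar y)\big)\cdot(y-\bar y)\ge\varepsilon.\tag{10}$$

Fix a chart and an integer $m\ge1$. The aim is to count its net points with $\Phi_x\le m\varepsilon$. By (9), these have $h_x(s)\le m\varepsilon$ and $|w|\le C\sqrt{m\varepsilon}$.

By Rolle's theorem, $\{s\in I:h_x(s)\le m\varepsilon\}$ has at most $2j+1$ components. Let $J$ be one of them, of length $\tau$. If $\tau>0$, the $2j$th finite difference of $h_x$ with step $\tau/(2j)$ is at least $c(\tau/2j)^{2j}$ and at most $2^{2j}m\varepsilon$. Hence

$$\tau\le C(m\varepsilon)^{1/(2j)}.$$

The Taylor polynomial of $h_x$ of degree $2j-1$ at an endpoint is therefore bounded by $Cm\varepsilon$ on $J$. Markov's inequality for polynomials and the Taylor remainder give $\sup_J|h_x'|\le Cm\varepsilon/\tau$. Since $\tau\le1$, (9) gives the same bound for $|\partial_s\Psi|$ at the points being counted.

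For two such points over $J$, with coordinates $(s,w)$ and $(\bar s,\bar w)$, the chain rule gives

$$\nabla\Phi_x(y)\cdot(y-\bar y)=(s-\bar s)\,\partial_s\Psi+\nabla_w\Psi\cdot\big[w-\bar w+\zeta_x(s)-\zeta_x(\bar s)-(s-\bar s)\zeta_x'(s)\big],$$

with the derivatives of $\Psi$ taken at $(s,w)$. Consequently

$$|\nabla\Phi_x(y)\cdot(y-\bar y)|\le Cm\varepsilon\frac{|s-\bar s|}\tau+C\sqrt{m\varepsilon}\,\big(|w-\bar w|+|s-\bar s|^2\big).\tag{11}$$

Cut $J$ into intervals of length at most $c_1\min\{\tau/m,(\varepsilon/m)^{1/4}\}$. Cut the range of $w$ into $Cm^{d-1}$ sets of diameter at most $c_1\sqrt{\varepsilon/m}$. If $\tau=0$, the first term in (11) is absent and $J$ needs no cutting.

For small $c_1$, the right side of (11) is below $\varepsilon/2$ within each product cell. By (10), each cell then contains at most one net point. The number of cells is at most

$$Cm^{d-1}\big(m+\tau(m/\varepsilon)^{1/4}\big)\le Cm^d\varepsilon^{-\kappa},$$

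because $1\le j\le k$. Summing over components, charts and $m$ gives

$$S(x)\le C\varepsilon^{-d/2}e^{-c_0/\varepsilon}+C\varepsilon^{-\kappa}\sum_{m\ge1}m^de^{-(m-1)}\le C\varepsilon^{-\kappa},$$

uniformly in $x$. Since $\kappa/2=(k-2)/(8k)$, (5) proves (i).

**Part (ii).** Work in a chart at the bent pair $(x_0,y_0)$, and drop the subscript $x_0$. Set

$$\tilde f(v)=f_g(x_0+v)-f_g(x_0)-y_0\cdot v=\max_y\{v\cdot(y-y_0)-\Phi(y)\}.$$

The function $\Phi$ grows quadratically and vanishes only at $y_0$. For small $v$, the maximum is therefore attained in the chart.

Let $\xi=\zeta''(0)/|\zeta''(0)|$ and $\psi(s)=\xi\cdot(\zeta(s)-s\zeta'(0))$. Shrink $I$ so that $c\le\psi''\le C$ on it, and put $\psi^*(\sigma)=\max_{s\in I}\{\sigma s-\psi(s)\}$. For small $\sigma$, the maximizer satisfies $|s_\sigma|\le C|\sigma|$, and $(\psi^*)''\ge c$.

For $r\ge0$ and small $\sigma$, the vectors

$$v(r,\sigma)=r\,\big(\sigma+\xi\cdot\zeta'(0),\,-\xi\big)$$

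form a planar convex cone, on which $\varphi(v(r,\sigma))=r\psi^*(\sigma)$ is homogeneous. In the chart,

$$v(r,\sigma)\cdot(y-y_0)=r\big(\sigma s-\psi(s)-\xi\cdot w\big).$$

Testing with $(s,w)=(s_\sigma,0)$ bounds $\tilde f$ from below, and $\Psi\ge c|w|^2$ bounds it from above. For small $r$ this gives

$$-C\sigma^{2k}\le\tilde f(v(r,\sigma))-r\psi^*(\sigma)\le Cr^2 .$$

Thus $|\tilde f-\varphi|\le C\varepsilon$ on the triangle $0\le r\le\sqrt\varepsilon$, $|\sigma|\le\varepsilon^{1/(2k)}$.

Let $\delta=A\varepsilon^{1/4}\log(1/\varepsilon)$ and $n=\lfloor\varepsilon^{1/(2k)}/\delta\rfloor$, and take $v_i=v(\sqrt\varepsilon,i\delta)$ for $1\le i\le n$. Strong convexity of $\psi^*$ allows $\Delta=c\sqrt\varepsilon\,\delta^2$ in Lemma 4.2. With $\theta=1/\log(1/\varepsilon)$ and a large constant $A$, the condition $\theta\Delta\ge4\varepsilon\log n$ holds. Finally, $\log n=\kappa\log\frac1\varepsilon-O(\log\log\frac1\varepsilon)$, so (3) proves (ii). $\square$

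### Proof of Theorem 5.3 (Critical Dimension)

Write $k=k_d$.

**Part (i).** Let $\mathcal O$ be the set of data all of whose contact pairs have index at most $k$. By Theorem 5.2(i), it suffices to show that $\mathcal O$ is open and dense.

*Openness.* Under a small $C^\infty$ perturbation of $g\in\mathcal O$, every contact pair stays close to the compact set of original contact pairs. It therefore lies in one of finitely many charts, where the inequalities $\nabla^2_{zz}G\succ0$ and $h_x^{(2j)}>0$ persist. The height is nonnegative and vanishes at the new contact point. Its order of vanishing there is thus even and at most $2j$.

*Density.* Thom's transversality theorem [14] implies that, given finitely many submanifolds of jet space of codimension greater than $d$, a dense set of smooth functions on the torus has jets avoiding them. The derivatives of $G$ of order at least two are those of $g$ up to a fixed constant. Two sets of such jets are to be avoided.

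First, consider the jets for which some $2$-plane lies in $\ker\nabla^2G$ and the cubic form $\nabla^3G$ vanishes on that plane. For a fixed plane these are $(2d-1)+4$ independent linear conditions, and the planes form a manifold of dimension $2(d-2)$. So this set is semialgebraic of codimension at least $7>d$.

At a contact point, the cubic form vanishes on $\ker\nabla^2G$, because $\Phi_x\ge0$ along every line. Avoiding the first set therefore forces corank at most one. Then $\nabla^2_{zz}G\succ0$ when a suitable one of the $d$ standard coordinates is taken as $s$.

Second, fix one of these $d$ splittings. On the open set of jets with $\nabla^2_{zz}G\succ0$, form the height $h$ at $x=\nabla G(y)$, up to an additive constant. The numbers $h''(0),\dots,h^{(2k+1)}(0)$ are smooth functions of the $(2k+1)$-jet. They define a submersion, since adding $as^p$ to $G$, with $p\ge2$, adds $as^p$ to $h$. Their common zero set thus has codimension $2k>d$.

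If the jets avoid these sets, then at each contact pair the height vanishes to order at most $2k+1$. The order is even, so $g\in\mathcal O$.

**Part (ii).** Now $k\ge3$ and $2k-2\le d$. Define

$$\zeta^0(s)=(s^2,s^3,\dots,s^{2k-2},0,\dots,0)\in\mathbb R^{d-1},\qquad G_0(s,z)=s^{2k}+|z-\zeta^0(s)|^2 .$$

Let $\chi$ be a smooth cutoff with values in $[0,1]$, supported in $\frac14B$ and equal to $1$ near $0$. Let $g_0$ be the periodization of $\chi\,(G_0-|y|^2/2)$.

For this datum, $G=\chi G_0+(1-\chi)|y|^2/2$ on $\frac12B$, and $G\ge\frac18-\frac1{32}$ elsewhere. So $y=0$ is the only contact point of $x=0$. Near this pair,

$$h_x(s)=s^{2k}-\sum_{p=1}^{2k-2}x^{(p)}s^p+\text{a function of }x,$$

where $x^{(p)}$ denotes the $p$th coordinate of $x$. Set any remaining coordinate of $x$ to zero. The map

$$(x^{(1)},\dots,x^{(2k-2)},s)\longmapsto\big(h_x'(s),\dots,h_x^{(2k-1)}(s)\big)$$

vanishes at the origin. Its Jacobian there is diagonal, with entries $-1!,\dots,-(2k-2)!,\ (2k)!$.

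This nondegenerate zero persists. For every $g$ in a neighborhood of $g_0$, the corresponding map has a zero $(x_*,s_*)$ near the origin. The conditions $h_{x_*}^{(2k)}>0$ on $I$ and $\zeta_{x_*}''(s_*)\ne0$ also persist, and all contact points of $x_*$ remain in the chart.

By Taylor's theorem, $s_*$ is the unique minimizer of $h_{x_*}$ on $I$. Hence the interior point $x_*$ belongs to exactly one contact pair, which is bent of index $k$. Theorem 5.2(ii) completes the proof. $\square$

## Appendix C: Discussion and Limitations

**Scope.** The floor concerns a single layer, a fixed time and the uniform norm. It gives no lower bound on averaged losses. A free output multiplier changes the effective temperature, and the results then apply to that temperature. Whether gradient descent reaches the floor is not addressed.

**Open constants.** The upper and lower bounds for $d\ge2$ differ by terms of order $\varepsilon\log\log(1/\varepsilon)$. For $d\ge7$, the codimension count no longer excludes singularities of corank two. Theorem 5.3 still shows that the logarithm persists on an open set in those dimensions, but it does not identify the sharp generic constant.
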